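# Ill-Posedness and Minimax Rates of Deep ReLU Networks in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for neural estimators of conditional moment models usually assume that the network class has a controlled measure of ill-posedness. We compute this measure for deep ReLU networks when the conditional expectation operator smooths by order $a$. If only the size of the network is restricted, the modulus of continuity grows exponentially with depth. If the path norm is bounded, as it is under weight decay, the modulus is of order $\delta^{3/(3+2a)}$ at every depth, with no restriction on width.

We then study minimax rates over the path-norm ball. For the mean absolute error we find the exact exponent for every $a$, every depth $L\ge2$ and every dimension $d\ge3$; the rate is always faster than $n^{-1/(4+a)}$. For the $L_2$ error the exponent is exact up to an explicit value of $a$. Beyond that value our bounds leave a gap, which vanishes as $d$ grows, or as $L$ grows with $d\ge5$. The main ingredient is the exact metric entropy exponent of the path-norm ball at each depth.

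## 1 INTRODUCTION

A *conditional moment model* (CMM) defines an unknown function $f_0$ by
$$\mathbb E(\mathbf y-f_0(\mathbf x)\mid \mathbf z)=0\quad\text{a.s.}\tag{1}$$
The leading example is instrumental variable (IV) regression. With $Ef:=\mathbb E(f(\mathbf x)\mid\mathbf z=\cdot)$, learning theory gives bounds on $\|E(\hat f-f_0)\|_2$. The operator $E$ is smoothing, so a bound on $\hat f-f_0$ also requires a *modulus of continuity* for the hypothesis space (Chen and Pouzo, 2012).

Wang et al. (2022) pointed out that assumptions on this modulus are hard to justify for neural networks. They responded by replacing the networks with a linear space, built from a learned spectral decomposition of $E$. This leaves two questions open. How ill-posed is a class of deep networks? And how well can $f_0$ be estimated when it belongs to such a class?

The answer to the first question depends on how the class is restricted. Restricting the size leaves a modulus that is exponential in the depth. Bounding the path norm gives the same modulus as a single hidden layer in one dimension.

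The modulus does not answer the second question, because the usual route through $\|E(\hat f-f_0)\|_2$ ignores how the complexity of the class is spread over frequencies. We bound this complexity in each frequency band and give an estimator that treats the bands separately. It reaches accuracy $\epsilon$ with at most $\epsilon^{-(4+a)}$ samples in $L_1$, and at most $\epsilon^{-\max\{4+a,(10+4a)/3\}}$ samples in $L_2$, up to constants. No smaller exponents hold in all dimensions.

For the exact rates at a fixed depth and dimension, we determine the metric entropy exponent of the path-norm ball. To our knowledge, in $d\ge3$ this was known only for one hidden layer. The exponent increases strictly with every added layer.

Section 2 gives the setup. Section 3 computes the moduli, and Section 4 the entropy and the minimax rates. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendix.

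## 2 NOTATION AND SETUP

**Notations.** The treatment $\mathbf x$ has a bounded density on $[0,1]^d$. For functions of $x$, the norms $\|\cdot\|_p$ and the inner product refer to Lebesgue measure; for functions of $z$ they refer to $P_z$. We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=\max\{t,0\}$. The logarithm of the $\epsilon$-covering number in $L_p$ is $\mathrm{Ent}_p(\mathcal F,\epsilon)$.

Let $e_k\propto\prod_i\cos(\pi k_ix_i)$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis. Let $\Pi_N$ be the projection onto the span of $\{e_k:|k|<N\}$, and put $\|f\|_{H^t}^2=\sum_k(1+|k|)^{2t}\langle f,e_k\rangle^2$.

**The first stage.** We use the classical link condition (Chen and Reiss, 2011). It concerns $E$ alone and involves no hypothesis space.

**Assumption 1.** For some $a\ge0$ and $A\ge1$, and all $f\in L_2$,
$$A^{-1}\|f\|_{H^{-a}}\le\|Ef\|_2\le A\|f\|_{H^{-a}}.$$

**Example 1 (additive noise).** Let $\mathrm{fold}(t)=\mathrm{dist}(t,2\mathbb Z)$ act coordinatewise. Let $\mathbf z$ be uniform on the cube and $\mathbf x=\mathrm{fold}(\mathbf z+\boldsymbol\xi)$. The noise $\boldsymbol\xi$ is independent of $\mathbf z$, and its law is invariant under sign changes of the coordinates. This is a reflected version of the torus model used by Wang et al. (2022).

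Here $Ee_k=c_ke_k$, where $c_k$ is the characteristic function of $\boldsymbol\xi$ at $\pi k$. We assume $c_k(1+|k|)^a\in[A^{-1},A]$, which gives Assumption 1. Multivariate Laplace noise has $a=2$, and Gaussian noise with a $\mathrm{Gamma}(a/2)$ variance gives any $a>0$.

**Modulus of continuity.** For a class $\mathcal F$, define
$$\omega_p(\mathcal F,\delta):=\sup\{\|f-f_0\|_p:\ f,f_0\in\mathcal F,\ \|E(f-f_0)\|_2\le\delta\}.$$

**Network classes.** Let $\mathcal S(L,W)$ consist of the ReLU networks with $L$ hidden layers of width $W$, arbitrary weights, and $\|f\|_\infty\le1$.

The *path-norm ball* with $L$ hidden layers is defined recursively by
$$\mathcal F_0:=\{w^\top x+b:\ \textstyle\sum_i|w_i|+|b|\le1\},\qquad \mathcal F_L:=\overline{\mathrm{conv}}\{\pm\sigma(g):g\in\mathcal F_{L-1}\},$$
with the closure taken in the sup norm (cf. E and Wojtowytsch, 2020). We write $\|\cdot\|_{(L)}$ for the norm with unit ball $\mathcal F_L$.

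A network of any width with weight matrices $W_1,\dots,W_{L+1}$ and input $(x,1)$ satisfies
$$\|f\|_{(L)}\le|W_{L+1}|\cdots|W_1|\mathbf 1\le\sqrt{d+1}\,\prod_l\|W_l\|_F,$$
where $|W_l|$ is taken entrywise. So our upper bounds apply, after rescaling, to networks constrained by weight decay.

## 3 ILL-POSEDNESS OF DEEP NETWORKS

In this section, constants depend only on $(d,a,A)$, and $0<\delta\le1$.

### 3.1 Restricting the Size Gives Exponential Growth in Depth

**Theorem 1** (Proof in App. B.3). *Under Assumption 1, for all $L\ge1$ and $W\ge a+5$,*
$$\min\big\{1,(W^{aL}\delta)^{\frac1{2a+1}}\big\}\ \lesssim\ \omega_2(\mathcal S(L,W),\delta)\ \lesssim\ \min\big\{1,((W+1)^{aL}\delta)^{\frac1{2a+1}}\big\}.$$

Suppose $a>0$, the depth is logarithmic in $n$ and the width is polynomial in $n$, as is customary in regression theory. Then the modulus stays bounded away from zero at every polynomially small $\delta$. For such classes, a polynomial rate for $\|E(\hat f-f_0)\|_2$ does not imply consistency.

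### 3.2 Bounded Ill-posedness with Bounded Path Norm

The next lemma says that a Markov kernel moves a deep network no more than it moves the coordinate functions, up to a constant.

**Lemma 1** (Proof in App. B.1). *Let $P$ be a Markov kernel on a subset of $[0,1]^d$ that preserves a probability measure $\nu$. Let $m_P(x)=\int x'P(x,dx')$. For every $L$ and every $f\in\mathcal F_L$,*
$$\|f-Pf\|_{L_1(\nu)}\le4\int|x-m_P(x)|\,\nu(dx).$$

Applying it to the heat semigroup gives the modulus.

**Theorem 2** (Proof in App. B.2). *For all $L\ge1$, $N\ge1$ and $f\in\mathcal F_L$,*
$$\|f-\Pi_Nf\|_2\le3d^{3/4}N^{-3/2}.\tag{2}$$
*Under Assumption 1, uniformly in $L\ge1$,*
$$\omega_2(\mathcal F_L,\delta)\asymp\delta^{\frac3{3+2a}},\qquad\omega_1(\mathcal F_L,\delta)\asymp\delta^{\frac2{2+a}}.$$

When $f_0$ and an estimator have bounded path norm, Theorem 2 turns any bound on $\|E(\hat f-f_0)\|_2$ into an $L_2$ bound. No knowledge of $E$ is needed.

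In Example 1 with $a>0$, (2) also shows that every $f\in\mathcal F_L$ satisfies the source condition $f\in\mathrm{Ran}(E^\top E)^{\beta/2}$ for all $\beta<3/(2a)$.

**Remark 1.** Lemma 1 gives a bound that needs neither Assumption 1 nor identification. Take $Pf=\mathbb E(\mathbb E(f(\mathbf x)\mid\mathbf z)\mid\mathbf x=\cdot)$ and $\nu=P_x$. For $f,f_0\in\mathcal F_L$ we obtain
$$\|f-f_0\|_{L_1(P_x)}\le\|E(f-f_0)\|_2+8\,\mathbb E\big|\mathbf x-\mathbb E(\mathbb E(\mathbf x\mid\mathbf z)\mid\mathbf x)\big|.$$
The last term involves only two regressions of observed variables.

## 4 MINIMAX RATES FOR CMM

From now on, constants may also depend on $L$.

### 4.1 Metric Entropy at Every Depth

Define
$$s_1:=\frac{d+3}2,\qquad s_{L+1}:=\frac d2+2-\frac d{s_L},\qquad\kappa_L:=\frac d{s_L}.\tag{3}$$
We write $\kappa_L(d)$ when the dimension matters.

The recursion has fixed points $2$ and $d/2$. For $d\ge2$, the sequence $s_L$ decreases strictly to $\max\{2,d/2\}$. So $\kappa_L$ increases strictly from $2d/(d+3)$ to $\min\{2,d/2\}$. For $d\ge3$ we have $1\le\kappa_L<2$.

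**Theorem 3** (Proof in App. C). *Let $d\ge3$, $L\ge1$ and $1\le p\le\infty$. As $\epsilon\to0$,*
$$\mathrm{Ent}_p(\mathcal F_L,\epsilon)=\epsilon^{-\kappa_L+o(1)}.$$
*In particular, $\mathcal F_{L+1}$ is not contained in any multiple of $\mathcal F_L$.*

For the lower bound, each new layer multiplies functions of the previous layer by fast oscillations, which moves them to unused frequencies. For the upper bound, we build a Markov chain with very small drift on an arbitrary finite set of points and apply Lemma 1 to it.

### 4.2 Results for Conditional Moment Models

Fix a law $P_{zx}$ satisfying Assumption 1. Consider all laws of $(\mathbf z,\mathbf x,\mathbf y)$ with this marginal such that $\mathbb E(\mathbf y^2\mid\mathbf z)\le2$ and (1) holds for some $f_0\in\mathcal F_L$. Let $R_p(n)$ be the minimax value of $\mathbb E\|\hat f-f_0\|_p$ over these laws, given $n$ i.i.d. observations.

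Our estimator needs only the following approximate knowledge of the first stage.

**Definition 1.** A *preconditioner* with constant $\rho<1$ is a linear map $Q$ from cosine polynomials to $L_2(P_z)$ such that, for all $N\ge1$, $\phi\in\mathrm{Ran}\,\Pi_N$ and $f\in L_2$,
$$\|Q\phi\|_2\le A\|\phi\|_{H^a},\qquad|\langle Q\phi,Ef\rangle-\langle\phi,f\rangle|\le\rho\|\phi\|_2\|\Pi_Nf\|_2.\tag{4}$$

A preconditioner with $\rho=0$ always exists. Indeed, $|\langle\phi,f\rangle|\le A\|\phi\|_{H^a}\|Ef\|_2$, so we may take $Q\phi$ to be the Riesz representer of $Ef\mapsto\langle\phi,f\rangle$.

In Example 1, the map $Qe_k=A^{-1}(1+|k|)^ae_k$ works with $\rho=1-A^{-2}$. In that model the noise law may therefore be unknown.

Define the exponents
$$q_1:=2+\max\Big\{\frac{2a+d}{s_L},\ a+\kappa_{L-1}\Big\},$$
$$q_2:=\max\Big\{q_1,\ 2+\frac{4a+2\kappa_{L-1}(d)}3\Big\},\qquad q_2':=\max\Big\{q_1,\ 2+\frac{4a+2\kappa_{L-1}(d-1)}3\Big\}.$$

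**Theorem 4** (Proof in App. D). *Let $d\ge3$ and $L\ge2$. Under Assumption 1,*
$$R_1(n)=n^{-1/q_1+o(1)},\qquad n^{-1/q_2'-o(1)}\le R_2(n)\le n^{-1/q_2+o(1)}.$$
*If $a\le\kappa_{L-1}$, then $q_2'=q_2=q_1$. The upper bounds are attained by estimators in $\mathcal F_L$ that depend on $P_{zx}$ only through $a$ and a preconditioner.*

**Remark 2 (no curse of dimensionality).** Since $\kappa_L<2<s_L$, we always have
$$q_1<4+a,\qquad q_2<\max\{4+a,\ (10+4a)/3\}.$$
As $d\to\infty$, or as $L\to\infty$ with $d\ge5$, the exponent $q_1$ converges to the first bound, and both $q_2$ and $q_2'$ converge to the second. These are therefore the optimal dimension-free exponents.

The case $a=0$, $\mathbf z=\mathbf x$ gives the minimax rate $n^{-1/(2+\kappa_L)+o(1)}$ for ordinary regression over $\mathcal F_L$.

**Remark 3 (comparison).** Using only the smoothness (2), as a spectral or sieve estimator does, gives the exponent $2+(4a+2d)/3$ (Chen and Reiss, 2011). Other outcome-independent features cannot remove the dependence on $d$: every $J$-dimensional space has worst-case $L_2$ error $\gtrsim J^{-3/(2d)}$ on $\mathcal F_1$ (Siegel and Xu, 2024).

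Inserting the dimension-free rate $\delta=n^{-1/4}$ into Theorem 2 gives the exponent $4+8a/3$.

For $d=10$, $L=3$ and Laplace noise, these two exponents are $11.33$ and $9.33$. By Theorem 4, the true $L_2$ exponent lies between $5.86$ and $5.89$.

### 4.3 The Estimator

Fix an accuracy $\epsilon$ and a cutoff $N=2^J$. Define the bands $D_0=\Pi_1$ and $D_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $1\le j\le J$. Let $\mathcal N_j\subset D_j\mathcal F_L$ be a smallest $\epsilon$-net of $D_j\mathcal F_L$ in $L_2$.

**Algorithm 1.** Split the sample into $T=\lceil\log^2n\rceil$ folds and start from $f=0$. On each fold in turn, do the following.

1. For each $j$ and each $\phi=u-u'$ with $u,u'\in\mathcal N_j$, compute a median-of-means estimate $\ell(\phi)$ of
$$\langle\phi,f\rangle+\mathbb E\big[(\mathbf y-f(\mathbf x))\,Q\phi(\mathbf z)\big].$$
2. Find $\tilde v_j\in\mathrm{Ran}\,D_j$ with $|\langle\phi,\tilde v_j\rangle-\ell(\phi)|\le\epsilon\|\phi\|_2$ for all such $\phi$. If there is none, put $\tilde v_j=0$. Let $u_j$ be a point of $\mathcal N_j$ nearest to $\tilde v_j$.
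3. Replace $f$ by a minimizer of $\|\Pi_Ng-\sum_ju_j\|_2$ over $g\in\mathcal F_L$.

Output the final $f$.

The noise in band $j$ is amplified by $2^{aj}$. The algorithm pays this factor only against the entropy of that band, which is small at the highest frequencies.

## 5 RELATED WORK

**Neural estimators for CMM.** Dikkala et al. (2020) bound $\|E(\hat f-f_0)\|_2$ for general classes. Bennett et al. (2023) obtain $L_2$ rates under source and closedness conditions. Wang et al. (2022) and Meunier et al. (2025) analyze spectral features. Kim et al. (2025) and the preprint arXiv:2612.22091 obtain minimax rates with networks under link conditions. Their targets are classical smoothness classes, so the rates deteriorate with $d$. Working band by band goes back to wavelet methods for inverse problems (Donoho, 1995).

**Norm-controlled networks.** The case $L=1$ of Theorem 3 is known (Bach, 2017; Siegel and Xu, 2024; Siegel, 2025), and we use it to start our induction. For deep networks, Barron and Klusowski (2018) give entropy bounds with exponent $2$. The preprint arXiv:2612.20642 proves a depth separation in norm-constrained approximation using two hidden layers; our lower-bound construction at $L=2$ may overlap with it. We know of no earlier matching entropy bounds for $L\ge2$ and $d\ge3$.

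**Sources of the techniques.** Writing a ReLU network as a difference of convex functions, with control by the path norm, appears in Siahkamari et al. (2020). Lemma 1 is an analogue of Kato's inequality (Brezis and Ponce, 2008). Theorem 1 uses the piece counting and zigzag functions of Telgarsky (2016).

Lemma 2 uses the change of variables of Minty (1962), and plays the role of the low-crossing matchings of Chazelle and Welzl (1989). Lemma 3 follows the standard approach to the entropy of convex hulls (Carl et al., 1999). The Sobolev embedding in Lemma 4 is known (Mao et al., 2024). Algorithm 1 is a variant of median-of-means tournaments (Lugosi and Mendelson, 2019).

## 6 DISCUSSION

Under a link condition, a bound on the weights controls the ill-posedness of deep networks and allows rates that escape the curse of dimensionality. The results have the following limitations.

- For $a>\kappa_{L-1}$, we have not found the exact $L_2$ exponent at fixed $(L,d)$. The gap is at most $\frac23(\kappa_{L-1}(d)-\kappa_{L-1}(d-1))$.
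- Theorems 3 and 4 ignore sub-polynomial factors and assume $d\ge3$. Their lower bounds concern the path-norm ball; the weight-decay ball may be smaller.
- Algorithm 1 is not computationally efficient, and it needs a preconditioner. Outside Example 1, one could try to learn $Q$ by the spectral method of Wang et al. (2022). We have not determined the cost of doing so.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44.

arXiv:2612.20642 (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou.

arXiv:2612.22091 (2026). Flow-based nonparametric instrumental variables regression: Estimation, inference, and structural gradient recovery.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18.

Barron, A. and Klusowski, J. (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

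Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Brezis, H. and Ponce, A. (2008). Kato's inequality up to the boundary. *Commun. Contemp. Math.*, 10.

Carl, B., Kyrezi, I., and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 60.

Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4.

Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27.

Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.

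Donoho, D. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2.

E, W. and Wojtowytsch, S. (2020). On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.*, 1.

Kahane, J.-P. (1985). *Some Random Series of Functions*. Cambridge University Press.

Kim, J., Meunier, D., Gretton, A., Suzuki, T., and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. *ICLR*.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 19.

Mao, T., Siegel, J., and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Meunier, D., Moulin, A., Wornbard, J., Kostic, V., and Gretton, A. (2025). Demystifying spectral feature learning for instrumental variable regression. *NeurIPS*.

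Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29.

Siahkamari, A., Gangrade, A., Kulis, B., and Saligrama, V. (2020). Piecewise linear regression via a difference of convex functions. *ICML*.

Siegel, J. (2025). Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constr. Approx.*

Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Z., Luo, Y., Li, Y., Zhu, J., and Schölkopf, B. (2022). Spectral representation learning for conditional moment models. arXiv:2210.16525.

---

# Supplementary Materials

## A Additional Notations and Conventions

We use the following published results.

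**(F1) Sudakov and Dudley** (Vershynin, 2018). For a bounded set $K$ in a Euclidean space, let $w(K)=\mathbb E\sup_{v\in K}\langle G,v\rangle$, with $G$ standard Gaussian. Then
$$\epsilon\sqrt{\mathrm{Ent}(K,\epsilon)}\lesssim w(K)\lesssim\int_0^\infty\sqrt{\mathrm{Ent}(K,u)}\,du.$$
Taking the closed convex hull does not change $w$.

**(F2) Shattering** (Alon et al., 1997). A class *$\gamma$-shatters* $x_1,\dots,x_m$ if there is $r\in\mathbb R^m$ such that every $\xi\in\{\pm1\}^m$ has a member $f$ with $\xi_i(f(x_i)-r_i)\ge\gamma$ for all $i$. Suppose a class of $[-1,1]$-valued functions on $M$ points $(\epsilon/4)$-shatters at most $v$ of them. Then, for $\epsilon\le1$, its sup-norm entropy at scale $\epsilon$ is $\lesssim(1+v)\log^2(2M/\epsilon)$.

**(F3) Shallow networks** (Bach, 2017; Siegel, 2025). Every $f\in\mathcal F_1$ is within $Cm^{-(d+3)/(2d)}$, in the sup norm, of a network with one hidden layer, $m$ neurons and path norm at most $C$. Discretizing the weights gives $\mathrm{Ent}_\infty(\mathcal F_1,\epsilon)\lesssim\epsilon^{-\kappa_1}\log(2/\epsilon)$ for $\epsilon\le1$.

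**(F4) Salem–Zygmund** (Kahane, 1985). Let $T_N=\sum_{k\in\{0,\dots,N-1\}^d}\xi_ke^{2\pi ik^\top x}$ with independent uniform signs $\xi_k$. Then $\mathbb E\|T_N\|_\infty\lesssim N^{d/2}\sqrt{\log2N}$.

**(F5) Median of means** (Lugosi and Mendelson, 2019). Given $m\ge C\log(2/\zeta)$ samples of variance $V$, this estimator of the mean has error at most $C\sqrt{V\log(2/\zeta)/m}$ with probability at least $1-\zeta$.

**Basic properties of $\mathcal F_L$.** By induction, $\mathcal F_L$ is compact, convex and symmetric, and it contains the constant $1$. Its members are $1$-Lipschitz and bounded by $1$. Since $\sigma\circ\sigma=\sigma$, we have $\mathcal F_L\subset\mathcal F_{L+1}$ for $L\ge1$.

For $\phi\in C^2[-1,1]$, Taylor's formula reads
$$\phi(t)=\phi(-1)+\phi'(-1)\sigma(t+1)+\int_{-1}^1\phi''(b)\sigma(t-b)\,db.$$
So, for $\|g\|_\infty\le1$,
$$\|\phi\circ g\|_{(L+1)}\le(1+\|g\|_{(L)})\big(|\phi(-1)|+|\phi'(-1)|+\|\phi''\|_{L_1[-1,1]}\big).\tag{5}$$
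Apply (5) with $\phi(t)=t^2$ to $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, after scaling $u$ and $v$ to unit sup norm. This gives
$$\|uv\|_{(L+1)}\lesssim\|u\|_\infty\|v\|_{(L)}+\|v\|_\infty\|u\|_{(L)}.\tag{6}$$
For complex functions we add the norms of the real and imaginary parts, and (6) still holds. By (5), $\|e^{2\pi ik^\top x}\|_{(1)}\lesssim1+|k|^2$.

**A wave packet.** For an integer $N\ge1$, let
$$\psi_N(x_1):=\frac1N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\cos(\pi(2N+j)x_1).$$
This is $N^{-1}\cos(2\pi Nx_1)$ times the Fejér kernel, so its $L_1[-1,1]$ norm is at most $2/N$. Bernstein's inequality gives $\|\psi_N''\|_{L_1[-1,1]}\lesssim N$. Hence
$$\|\psi_N\|_\infty\le1,\qquad\|\psi_N\|_2\asymp N^{-1/2},\qquad\|\psi_N\|_{(1)}\lesssim N.\tag{7}$$

Finally, Assumption 1 implies that
$$f=\sum_{j\ge N}\cos(\pi jx_1)\,u_j(x_2,\dots,x_d)\quad\Longrightarrow\quad\|Ef\|_2\le AN^{-a}\|f\|_2.\tag{8}$$

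## B Deferred Proofs: Section 3

### B.1 Proof for Lemma 1

Let $\mathcal K$ be the set of convex $1$-Lipschitz functions on the cube that are bounded by $1$. It is compact, convex and closed under maxima, and it contains $\mathcal F_0$.

The set $\mathcal K-\mathcal K$ is compact, convex and symmetric. It is closed under $\sigma$, because $\sigma(u-v)=\max\{u,v\}-v$. Hence $\mathcal F_L\subset\mathcal K-\mathcal K$ for every $L$.

For $u\in\mathcal K$, Jensen's inequality gives
$$u(x)-Pu(x)\le u(x)-u(m_P(x))\le|x-m_P(x)|.$$
The function $u-Pu$ has $\nu$-mean zero, so its $L_1(\nu)$ norm is twice the integral of its positive part. Apply this to both convex parts of $f$. ∎

### B.2 Proof for Theorem 2

Let $P_tf(x)=\mathbb Ef(\mathrm{fold}(x+\sqrt tG))$, with $G$ standard Gaussian. This kernel preserves Lebesgue measure, and $P_te_k=e^{-\pi^2|k|^2t/2}e_k$. For $t=N^{-2}$ and any bounded $g$,
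$$0.98\,\|g-\Pi_Ng\|_2^2\le\|g-P_tg\|_2^2\le\|g-P_tg\|_1\|g-P_tg\|_\infty.\tag{9}$$

In one dimension, $|\mathrm{fold}(y)-y|\le2\,\mathrm{dist}(y,[0,1])$ and $\int_0^1\mathrm{dist}(x+v,[0,1])\,dx\le v^2/2$. So each coordinate of $x-m_{P_t}(x)$ has $L_1$ norm at most $t$. Lemma 1 and the Lipschitz property give, for $f\in\mathcal F_L$,
$$\|f-P_tf\|_1\le4dt,\qquad\|f-P_tf\|_\infty\le\sqrt{dt}.\tag{10}$$
Together with (9), this proves (2).

For $g\in\mathcal F_L-\mathcal F_L$, we can instead use $\|g-P_tg\|_\infty\le2\|g\|_\infty$ in (9). This gives a bound needed in App. D:
$$\|g-\Pi_Ng\|_2^2\lesssim N^{-2}\|g\|_\infty.\tag{11}$$

**Upper bounds.** Let $g\in\mathcal F_L-\mathcal F_L$ satisfy $\|Eg\|_2\le\delta$, so that $\|g\|_{H^{-a}}\le A\delta$. For $N\ge1$ and $t\le1$,
$$\|g\|_2\lesssim N^a\delta+N^{-3/2},\qquad\|g\|_1\le\|P_tg\|_2+8dt\lesssim t^{-a/2}\delta+t.$$
Take $N=\delta^{-2/(3+2a)}$ and $t=\delta^{2/(2+a)}$.

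**Lower bounds.** Take $f_0=0$ and a small constant $c$.

By (7) and (8), $f=c\psi_N/N$ lies in $\mathcal F_1$ and has $\|f\|_2\asymp N^{-3/2}$ and $\|Ef\|_2\lesssim N^{-3/2-a}$.

By (5) and (8), $f=cN^{-2}\cos(\pi Nx_1)$ lies in $\mathcal F_1$ and has $\|f\|_1\asymp N^{-2}$ and $\|Ef\|_2\lesssim N^{-2-a}$.

In each case, take the smallest $N$ for which the bound on $\|Ef\|_2$ is at most $\delta$. ∎

### B.3 Proof for Theorem 1

**Upper bound.** Along a line, each layer multiplies the number of affine pieces by at most $W+1$. So $f\in\mathcal S(L,W)$ has total variation at most $2K$ on each segment in the cube, where $K=(W+1)^L$.

It follows that $\|f\circ\mathrm{fold}(\cdot+v)-f\|_1\lesssim K|v|$, and hence $\|f-P_tf\|_1\lesssim K\sqrt t$. By (9), $\|f-\Pi_Nf\|_2^2\lesssim K/N$. Therefore
$$\omega_2\lesssim N^a\delta+\sqrt{K/N}.$$
Take $N=(\sqrt K/\delta)^{2/(2a+1)}$, and note that $\omega_2\le2$.

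**Lower bound.** Let $r\in[a,a+2)$ be an even integer. Put $m=\lfloor W/(r+3)\rfloor$ and $K=mW^{L-1}\asymp W^L$. For $h\le1/((r+2)K)$, define
$$u(t)=\sum_{i\in\mathbb Z}\sigma\Big(1-\frac{|t-(i+\frac12)/K|}h\Big),\qquad f(x)=2^{-r}\Delta_h^ru(x_1),$$
where $\Delta_h^r$ is the central difference of order $r$ and step $h$.

As a function of $x_1$, $f$ is even and $1/K$-periodic, with $r+3$ knots per period. It satisfies $\|f\|_\infty\le1$ and $\|f\|_2\asymp\|u\|_2\asymp\sqrt{Kh}$.

The operator $2^{-r}\Delta_h^r$ multiplies the $k$-th cosine coefficient by $\pm\sin^r(\pi kh/2)$, whose absolute value is at most $(\pi kh/2)^a$. Hence $\|Ef\|_2\lesssim h^a\sqrt{Kh}$.

One layer of width $W$ computes $\mathrm{fold}(Wt)$ on $[0,1]$. So $L-1$ layers compute $y=\mathrm{fold}(W^{L-1}x_1)$. By evenness and periodicity, $f$ is a piecewise linear function of $y\in[0,1]$ made of $m$ spikes. These need $m(r+3)\le W$ neurons, so $f\in\mathcal S(L,W)$.

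Take $f_0=0$ and the largest admissible $h$ for which the bound on $\|Ef\|_2$ is at most $\delta$. Then $\sqrt{Kh}\asymp\min\{1,(K^a\delta)^{1/(2a+1)}\}$. ∎

## C Deferred Proofs: Metric Entropy

### C.1 Upper Bound in Theorem 3

**Lemma 2 (a chain with small drift).** *Let $d\ge3$, let $m$ be even, and let $x_1,\dots,x_m\in[0,1]^d$. There is a doubly stochastic matrix $P$ with zero diagonal such that*
$$\frac1m\sum_i\Big|x_i-\sum_jP_{ij}x_j\Big|\lesssim m^{-2/d}.$$

*Proof.* Let $P$ range over the convex hull of the adjacency matrices of perfect matchings. By the minimax theorem,
$$\min_P\sum_i\Big|x_i-\sum_jP_{ij}x_j\Big|=\max_{|v_i|\le1}\min_P\sum_{i,j}P_{ij}\,v_i^\top(x_i-x_j).$$
Fix $(v_i)$ and put $y_i=x_i+v_i\in[-1,2]^d$. For a matching $M$, the last sum equals
$$\sum_{\{i,j\}\in M}(v_i-v_j)^\top(x_i-x_j)\le\frac14\sum_{\{i,j\}\in M}|y_i-y_j|^2.$$
Among any $l\ge2$ points of $[-1,2]^d$, two are within distance $Cl^{-1/d}$. Repeatedly match the closest remaining pair of the $y_i$. The sum is then $\lesssim\sum_{l\le m}l^{-2/d}\lesssim m^{1-2/d}$. ∎

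**Lemma 3 (chaining).** *Let $1<\kappa<2$ and $h>0$. Suppose $\mathrm{Ent}_\infty(\mathcal G,u)\lesssim u^{-\kappa}$ for all $u>0$. Let $D$ be a linear map into a Euclidean space such that*
$$\|Dg\|^2\lesssim\min\{\|g\|_\infty^2,\ h^2\|g\|_\infty\}\qquad\text{for all }g\in\mathcal G-\mathcal G.$$
*Then $K=\overline{\mathrm{conv}}\,D\mathcal G$ satisfies*
$$w(K)\lesssim h^{2-\kappa},\qquad\mathrm{Ent}(K,\epsilon)\lesssim\min\{h^{4-2\kappa}\epsilon^{-2},\ (h/\epsilon)^{2\kappa}\}.$$

*Proof.* The hypotheses give $\mathrm{Ent}(D\mathcal G,u)\lesssim\min\{u^{-\kappa},(h/u)^{2\kappa}\}$. By (F1),
$$w(K)\lesssim\int_0^{h^2}u^{-\kappa/2}\,du+\int_{h^2}^\infty(h/u)^\kappa\,du\lesssim h^{2-\kappa}.$$
Sudakov's inequality then gives the first entropy bound.

For the second, let $S$ be a smallest $\epsilon/2$-net of $D\mathcal G$. Then $\mathrm{Ent}(S,u)\lesssim(h/\max\{u,\epsilon\})^{2\kappa}$, so $w(\mathrm{conv}\,S)\lesssim\epsilon(h/\epsilon)^\kappa$. Every point of $K$ is within $\epsilon/2$ of $\mathrm{conv}\,S$. Apply Sudakov's inequality to $\mathrm{conv}\,S$. ∎

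We now show by induction that $\mathrm{Ent}_\infty(\mathcal F_L,\epsilon)\lesssim\epsilon^{-\kappa}$ for every $\kappa>\kappa_L$. The case $L=1$ is (F3).

Assume the claim for $L$ and fix $\kappa\in(\kappa_L,2)$, so that $\kappa>1$. Since $\sigma$ is $1$-Lipschitz, the class $\mathcal G=\pm\sigma(\mathcal F_L)$ also has $\mathrm{Ent}_\infty(\mathcal G,u)\lesssim u^{-\kappa}$.

**Shattering gives a cube.** Suppose $\mathcal F_{L+1}$ $\gamma$-shatters $x_1,\dots,x_m$ with offset $r$, where $m$ is even. Let $B\subset\mathbb R^m$ be the restriction of $\mathcal F_{L+1}$ to these points.

The support function of $B-r$ at any $c\in\mathbb R^m$ is at least $\gamma\sum_i|c_i|$. As $B$ is closed and convex, it contains $r+[-\gamma,\gamma]^m$. By symmetry and convexity, it contains $[-\gamma,\gamma]^m$.

**The cube must be small.** Take $P$ from Lemma 2. Put $h=m^{-1/d}$ and
$$Df=m^{-1/2}(I-P)(f(x_i))_{i\le m}.$$
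Apply Lemma 1 with $\nu$ uniform on the points. For $g\in\mathcal G-\mathcal G$,
$$\|Dg\|^2\le\|g-Pg\|_{L_1(\nu)}\cdot2\|g\|_\infty\lesssim h^2\|g\|_\infty.$$
Also $\|Dg\|\le2\|g\|_\infty$. So Lemma 3 gives $w(D\mathcal F_{L+1})\lesssim h^{2-\kappa}$.

On the other hand, for each Gaussian vector $G$ we may choose $f\in\mathcal F_{L+1}$ with $f(x_i)=\gamma\,\mathrm{sign}(G_i)$. Since $P$ has zero diagonal, this gives $w(D\mathcal F_{L+1})\ge\gamma\sqrt{2m/\pi}$. Therefore $\gamma\lesssim m^{-1/2-(2-\kappa)/d}$, that is,
$$m\lesssim\gamma^{-d/(d/2+2-\kappa)}.$$

**From shattering to entropy.** Members of $\mathcal F_{L+1}$ are $1$-Lipschitz, so it suffices to cover the class on a grid of $O(\epsilon^{-d})$ points. By (F2), for $\epsilon\le1$,
$$\mathrm{Ent}_\infty(\mathcal F_{L+1},\epsilon)\lesssim\epsilon^{-d/(d/2+2-\kappa)}\log^2(2/\epsilon).$$
As $\kappa\downarrow\kappa_L$, the exponent tends to $\kappa_{L+1}$ by (3). This completes the induction. ∎

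### C.2 Lower Bound in Theorem 3

Write $x=(x_1,x')$ and $k=(k_1,k')$.

**Lemma 4 (packing).** *Let $d\ge2$ and $L\ge1$, and let $N\to\infty$ through powers of two. There are sets $\mathcal G_{L,N}\subset\mathcal F_L$ in the span of*
$$\cos(2\pi k_1x_1)\cos(2\pi k'^\top x'),\qquad N/2\le k_1<N,\quad k'\in\{0,\dots,N-1\}^{d-1},$$
*such that, for all distinct $g,g'\in\mathcal G_{L,N}$,*
$$\log|\mathcal G_{L,N}|\gtrsim N^d,\qquad\|g\|_\infty\le N^{-s_L},\qquad\|g-g'\|_2\ge N^{-s_L-o(1)}.$$

*Proof.* We first show that the random polynomial in (F4) satisfies
$$\mathbb E\|T_N\|_{(L)}\le N^{s_L+d/2+o(1)}.\tag{12}$$

*Base case.* Let $f=\chi T_N$, where $\chi$ is smooth, compactly supported and equal to $1$ on the cube. Fourier inversion in polar coordinates gives
$$f(x)=\int_{S^{d-1}}f_\theta(\theta^\top x)\,d\theta,\qquad f_\theta(t)=\int_0^\infty\hat f(r\theta)e^{2\pi irt}r^{d-1}\,dr.$$
By (5), Cauchy–Schwarz and Plancherel,
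$$\|f\|_{(1)}^2\lesssim\int\|f_\theta\|_{H^2(\mathbb R)}^2\,d\theta\lesssim\int|\hat f(\xi)|^2(1+|\xi|)^{d+3}\,d\xi\lesssim N^{d+3}\|T_N\|_2^2=N^{2s_1+d}.$$

*Inductive step.* Let $M$ be the power of two with $M\le N^{2/s_L}<2M$. Then $M\le N$, because $s_L>2$. Split the frequencies into cubes of side $M$:
$$T_N=\sum_{b\in\{0,\dots,N/M-1\}^d}e^{2\pi iMb^\top x}\,T_M^{(b)},$$
where each $T_M^{(b)}$ has the law of $T_M$. By (6), (F4) and the induction hypothesis, the expected $\|\cdot\|_{(L+1)}$ norm of each term is
$$\lesssim\mathbb E\|T_M\|_{(L)}+N^2\,\mathbb E\|T_M\|_\infty\le M^{d/2}N^{2+o(1)}.$$
Summing the $(N/M)^d$ terms gives $N^{d+2-d/s_L+o(1)}=N^{s_{L+1}+d/2+o(1)}$. This proves (12).

*Selection.* Delete the terms of $T_N$ with $k_1<N/2$. By Jensen's inequality, this does not increase expected norms. Take the real part and average it with its reflection under $x_1\mapsto1-x_1$. The reflection at most doubles $\|\cdot\|_{(L)}$.

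The result is a sum $g_\xi$, with random signs, of the $m=N^d/2$ functions in the statement. These functions are orthogonal and have $L_2$ norm at least $1/2$.

By Markov's inequality, at least half of the sign vectors satisfy both
$$\|g_\xi\|_{(L)}\le N^{s_L+d/2+o(1)}\quad\text{and}\quad\|g_\xi\|_\infty\le N^{d/2+o(1)}.$$
A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign vectors. So we can select $e^{m/8}/2$ good vectors at pairwise Hamming distance at least $m/4$. For these, $\|g_\xi-g_{\xi'}\|_2\gtrsim N^{d/2}$. Rescale by $N^{-s_L-d/2-o(1)}$. ∎

Since $\|g\|_1\ge\|g\|_2^2/\|g\|_\infty$, the set $\mathcal G_{L,N}$ is also $N^{-s_L-o(1)}$-separated in $L_1$. Hence $\mathrm{Ent}_1(\mathcal F_L,\epsilon)\ge\epsilon^{-d/s_L+o(1)}$. Together with App. C.1, this proves Theorem 3 for all $p$. ∎

## D Results for Conditional Moment Models

### D.1 Lower Bounds in Theorem 4

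For $f\in\mathcal F_L$, let $\mathbf y=(Ef)(\mathbf z)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(\mathbf z,\mathbf x)$. This law belongs to the model, with $f_0=f$. The Kullback–Leibler divergence between the $n$-sample laws of $f$ and $f'$ is $\frac n2\|E(f-f')\|_2^2$.

We use Fano's inequality in the following form. Suppose a set $\mathcal V\subset\mathcal F_L$ of growing cardinality is $\eta$-separated in $L_p$, and $n\max_{f\in\mathcal V}\|Ef\|_2^2\le c\log|\mathcal V|$ for a small constant $c$. Then $R_p(n)\gtrsim\eta$.

In each construction below, $N$ is the smallest power of two for which the stated bounds imply this condition.

**(i) Oscillation at one scale.** Take $\mathcal V=\mathcal G_{L,N}$. By (8), $\|Ef\|_2\lesssim N^{-s_L-a}$, so $n\asymp N^{2s_L+2a+d}$. The $L_1$ separation is $N^{-s_L-o(1)}$. This gives the exponent $2+(2a+d)/s_L$.

**(ii) A modulated wave.** Let $s=s_{L-1}>2$ and $K=\lceil N^{s/2}\rceil$, so that $K\ge2N$ for large $N$. Take
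$$\mathcal V=\{c\cos(2\pi Kx_1)\,g:\ g\in\mathcal G_{L-1,N}\}.$$
By (6), its members have $\|f\|_{(L)}\lesssim c(1+K^2N^{-s})$. So $\mathcal V\subset\mathcal F_L$ for small $c$.

Their cosine frequencies in $x_1$ are at least $K$. By (8), $\|Ef\|_2\lesssim N^{-s-as/2}$, so $n\asymp N^{2s+as+d}$.

The function $\cos(4\pi Kx_1)$ is orthogonal to $(g-g')^2$, so $\|f-f'\|_2^2=\frac{c^2}2\|g-g'\|_2^2$. Together with the sup-norm bound, this gives $L_1$ separation $N^{-s-o(1)}$. The resulting exponent is $2+a+\kappa_{L-1}$.

Constructions (i) and (ii) show that $R_2(n)\ge R_1(n)\ge n^{-1/q_1-o(1)}$.

**(iii) A modulated wave packet.** Let $s$ and $\mathcal G_{L-1,N}$ now refer to dimension $d-1$, and put $K=\lceil N^s\rceil$. Take
$$\mathcal V=\{c\,\psi_K(x_1)\,g(x'):\ g\in\mathcal G_{L-1,N}\}.$$
By (6) and (7), $\mathcal V\subset\mathcal F_L$ for small $c$. We have
$$\log|\mathcal V|\gtrsim N^{d-1}\asymp K^{\kappa_{L-1}(d-1)},\qquad\|Ef\|_2\lesssim K^{-3/2-a}.$$
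So $n\asymp K^{3+2a+\kappa_{L-1}(d-1)}$. The $L_2$ separation is $K^{-3/2-o(1)}$. This gives the remaining term in $q_2'$. ∎

### D.2 Upper Bounds in Theorem 4

Fix $p\in\{1,2\}$ and any $q>q_p$. Run Algorithm 1 with $\epsilon=n^{-1/q}$ and
$$N\asymp\epsilon^{-1/2}\log(1/\epsilon)\quad(p=1),\qquad N\asymp\epsilon^{-2/3}\quad(p=2).$$
We show that its risk is $\lesssim\epsilon\sqrt{\log n}$, which proves the claim. Constants may depend on $\rho$ and $q$.

**Step 1: entropy of the bands.** Fix $\kappa\in(\kappa_{L-1},2)$ and let $h=2^{-j}$. By Theorem 3 and (11), Lemma 3 applies with $\mathcal G=\pm\sigma(\mathcal F_{L-1})$ and $D=D_j$. The band also has dimension $O(h^{-d})$. Thus
$$\log|\mathcal N_j|\lesssim\log(2/\epsilon)\,\min\{h^{-d},\ h^{4-2\kappa}\epsilon^{-2},\ (h/\epsilon)^{2\kappa}\}.$$

We bound $h^{-2a}$ times this minimum, first at $\kappa=\kappa_{L-1}$, where $4-2\kappa=2s_L-d$. Use the three terms, in order, on the ranges
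$$h\in[\epsilon^{1/s_L},1],\qquad h\in[\epsilon^{1/2},\epsilon^{1/s_L}],\qquad h\in[\epsilon^{2/3},\epsilon^{1/2}].$$
On each range the bound is a power of $h$, so it is largest at an endpoint. Its values at $h=\epsilon^{1/s_L}$, $\epsilon^{1/2}$ and $\epsilon^{2/3}$ are
$$\epsilon^{-(2a+d)/s_L},\qquad\epsilon^{-(a+\kappa)},\qquad\epsilon^{-(4a+2\kappa)/3}.$$
For $p=1$, only $h\gtrsim\epsilon^{1/2}/\log(1/\epsilon)$ occurs, so the first two values suffice up to logarithms.

In both cases the maximum is $\epsilon^{2-q_p}$ up to logarithms, and this also bounds $h^{-2a}$ itself. Taking $\kappa$ close enough to $\kappa_{L-1}$, we get some $q'<q$ with
$$\max_{j\le J}\,4^{aj}(1+\log|\mathcal N_j|)\lesssim\epsilon^{2-q'}.\tag{13}$$

**Step 2: the moment estimates.** Condition on the earlier folds, so that the current iterate $f\in\mathcal F_L$ is fixed. Define $v\in\mathrm{Ran}\,\Pi_N$ by
$$\langle\phi,v\rangle=\langle\phi,f\rangle+\langle Q\phi,E(f_0-f)\rangle,\qquad\phi\in\mathrm{Ran}\,\Pi_N.$$
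By (1), this is the quantity that $\ell(\phi)$ estimates. By (4),
$$\|v-\Pi_Nf_0\|_2\le\rho\,\|\Pi_N(f-f_0)\|_2.\tag{14}$$

We have $\mathbb E((\mathbf y-f(\mathbf x))^2\mid\mathbf z)\le6$. So for $\phi$ in band $j$, the summands have variance $\lesssim4^{aj}\|\phi\|_2^2$. Apply (F5) with $\zeta=n^{-2}|\mathcal N_j|^{-2}$.

By (13) and $n=\epsilon^{-q}$, for large $n$ all the estimates satisfy
$$|\ell(\phi)-\langle\phi,v\rangle|\le\epsilon\|\phi\|_2.$$
This holds in all bands and rounds with probability at least $1-T(J+1)n^{-2}$. We work on this event.

**Step 3: contraction.** The vector $v_j=D_jv$ is feasible in step 2 of the algorithm. Hence $|\langle u-u',\tilde v_j-v_j\rangle|\le2\epsilon\|u-u'\|_2$ for all $u,u'\in\mathcal N_j$. Since $u_j$ is nearest to $\tilde v_j$,
$$\|u_j-v_j\|_2^2\le\|u'-v_j\|_2^2+4\epsilon\|u_j-u'\|_2\qquad\text{for all }u'\in\mathcal N_j.$$

Let $p_j$ be the projection of $v_j$ onto the convex set $D_j\mathcal F_L$. Put
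$$b_j=\|v_j-D_jf_0\|_2,\qquad r_j=\|v_j-p_j\|_2\le b_j,\qquad t_j=\|u_j-p_j\|_2.$$
Choose $u'$ within $\epsilon$ of $p_j$. Convexity gives
$$r_j^2+t_j^2\le\|u_j-v_j\|_2^2\le(r_j+\epsilon)^2+4\epsilon(t_j+\epsilon).$$
Therefore $t_j\le\sqrt{2b_j\epsilon}+5\epsilon$.

Projection is nonexpansive, so $\|p_j-D_jf_0\|_2\le b_j$. For any $\gamma>0$ it follows that
$$\|u_j-D_jf_0\|_2\le(1+\gamma)b_j+C_\gamma\epsilon.$$

The bands are orthogonal, and step 3 of the algorithm projects onto the convex set $\Pi_N\mathcal F_L$, which contains $\Pi_Nf_0$. By (14), the new iterate $f^+$ satisfies
$$\|\Pi_N(f^+-f_0)\|_2\le(1+\gamma)\rho\,\|\Pi_N(f-f_0)\|_2+C_\gamma\epsilon\sqrt{J+1}.$$
Choose $\gamma$ with $(1+\gamma)\rho<1$. After $T$ rounds, the error $g=\hat f-f_0$ satisfies $\|\Pi_Ng\|_2\lesssim\epsilon\sqrt{\log n}$.

**Step 4: high frequencies.** For $p=2$, (2) gives $\|g-\Pi_Ng\|_2\lesssim N^{-3/2}\asymp\epsilon$.

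For $p=1$, (10) with $t=\epsilon$ gives
$$\|g\|_1\le8d\epsilon+\|P_\epsilon g\|_2\le8d\epsilon+\|\Pi_Ng\|_2+2e^{-\pi^2N^2\epsilon/2}\lesssim\epsilon\sqrt{\log n}.$$

Outside the event of Step 2, the loss is at most $2$. Hence $\mathbb E\|\hat f-f_0\|_p\lesssim n^{-1/q}\sqrt{\log n}$ for every $q>q_p$. ∎
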